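\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\mom}{\operatorname{mom}}

\title{\bf The Largest Order of Independence of Manneville-Pomeau Processes with Continuous Observables}
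\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The copulas of a Manneville-Pomeau process $X_t=\p(T_s^t(U_0))$, $s\in(0,1)$, are known to be singular when $\p$ is monotone. In this work we determine how much dependence must remain when $\p$ is continuous instead. For $d\geq2$, we show that some continuous $\p$ makes any $d$ of the variables $X_t$ independent and uniformly distributed if, and only if, $s<1/(\lfloor d/2\rfloor+1)$. For the other values of $s$, and every continuous $\p$ giving a continuous marginal, we bound from below the average distance between the $d$-dimensional copulas and the product copula. The construction works for every non-constant stationary binary process whose absolute regularity coefficients are $O(n^{-b})$ with $b>\lfloor d/2\rfloor$, and this range of $b$ is optimal. As an application we show that, for an unknown continuous $\p$ giving a continuous marginal, the copulas of all dimensions together determine $s$, while no fixed dimension suffices for all $s$.
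\end{abstract}

\section{Introduction}

A Manneville-Pomeau process is the stationary time series $X_t=\p(T_s^t(U_0))$ obtained by reading an orbit of $T_s(x)=x+x^{1+s}\ (\mathrm{mod}\ 1)$, $s\in(0,1)$, through a function $\p$. Lopes and Pumi (2011) computed its copulas, in every dimension, for monotone $\p$. They found that only the direction of monotonicity matters and that the bidimensional copulas are singular at every lag, and they used the lag one copula to estimate $s$. Since their definition of the process allows any integrable $\p$, one may ask how far these conclusions extend. Little can be expected for measurable $\p$, because the factor theorem of Sinai (1964) provides a non-constant finite-valued $\p$ for which the $X_t$ are independent. A continuous $\p$, on the other hand, is nearly constant during the long visits of the orbit to the neutral fixed point, and these visits must leave a trace.

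Our aim is to find the first dimension in which this trace cannot be hidden. For $d\geq 2$ and $s<1/(\lfloor d/2\rfloor+1)$ we construct a continuous $\p$ for which the marginal is uniform and every $d$-dimensional copula, at all lags simultaneously, is exactly the product copula. For all other $s$ we prove a quantitative lower bound which rules this out. Thus the largest order of independence attainable with a continuous $\p$ and a continuous marginal is
\[2\lceil 1/s\rceil-3.\]
In particular, pairwise independence is possible precisely when $s<1/2$. For $s=0.1$, any $17$ observations can be made independent, but not any $18$.

Three lines of earlier work are close to ours. First, Sarig (2002), Gou\"ezel (2004) and Hu (2004) proved polynomial lower bounds for the correlations of intermittent maps. These concern observables of H\"older type, and our example shows that for $s<1/2$ continuity alone forces no dependence between pairs. Second, stationary sequences in which any $d$ terms are independent, with various further properties, were built by Janson (1988) and Bradley (1989) for $d=2$, by Bradley (2009) for $d=5$, and by Flaminio (1993) and Bradley and Pruss (2009) for all $d$. There the underlying system is chosen to suit the construction. For a given system, Kieffer (1980) and Alpern and Prasad (1989) prescribe the law of finitely many consecutive terms by a measurable coding. Third, for $n$ fair bits of which any $d$ are independent, the largest possible probability that all equal one has order $n^{-\lfloor d/2\rfloor}$; see Alon et al.\ (1986), Peled et al.\ (2011) and Benjamini et al.\ (2012). This is the origin of our threshold, and our lower bound adapts the usual moment argument for it. The main contribution here is the converse, namely that long visits to the fixed point are the only obstruction. We know of no earlier non-constant continuous observable of $T_s$ with pairwise independent iterates, for any $s$.

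Section 2 collects definitions and the mixing estimate that we need. In Section 3 we prove the lower bound, state the existence theorem and reduce it to a theorem on absolutely regular binary processes. Section 4 introduces a Banach space of cumulants and shows that its small elements can be approximated by cumulants of bounded stationary processes. The construction is carried out in Section 5. Section 6 applies the results to the identification of $s$, and Section 7 concludes.

\section{Some Background}

Let $I=[0,1]$, fix $s\in(0,1)$ and write $T=T_s$. The map $T$ has a unique absolutely continuous invariant probability $\mu_s$, and its density $h_s$ satisfies $h_s(x)\asymp x^{-s}$ (Thaler (1980)).\footnote{In particular $h_s$ is unbounded, contrary to a statement in Section 2 of Lopes and Pumi (2011). None of the results of that paper is used in our proofs.} Here $\asymp$ means that the ratio is bounded away from zero and infinity.

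\begin{df}
Let $U_0$ have law $\mu_s$ and let $\p:I\to\R$ be $\mu_s$-integrable. The sequence $X_t=\p(T^t(U_0))$, $t\in\N=\{0,1,\dots\}$, is the \emph{Manneville-Pomeau process} (MP \emph{process}) with parameter $s$ and observable $\p$.
\end{df}

\begin{df}
A sequence of random variables is \emph{$d$-wise independent} if any $d$ terms with distinct indices are independent.
\end{df}

Suppose that $X_0$ has a continuous distribution function $F$. For a set $A\subset\N$ with $d$ elements, the copula $C_A$ of $(X_t)_{t\in A}$ is the joint distribution function of $(F(X_t))_{t\in A}$. The process is $d$-wise independent exactly when every such $C_A$ is the product copula $\Pi(u_1,\dots,u_d)=u_1\cdots u_d$.

Define $a_0=1$ and $a_n\in(0,1)$ by $a_n+a_n^{1+s}=a_{n-1}$, so that $a_1$ is the discontinuity point of $T$. The \emph{itinerary} of $U_0$ is the stationary binary process $\omega_t=\one\{T^t(U_0)\geq a_1\}$, which we extend to $t\in\Z$. The points of $[0,1)$ whose itinerary begins with a word $w\in\{0,1\}^L$ form a non-degenerate interval $I_w$, called a \emph{node} of $T^L$. The nodes are arranged in the lexicographic order of the words. Since $a_n^{-s}-a_{n-1}^{-s}\to s$, we have $a_n\sim(sn)^{-1/s}$, and therefore
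\begin{equation}\label{run}
\P(\omega_0=\dots=\omega_{n-1}=0)=\mu_s\big([0,a_n)\big)\asymp n^{1-1/s}.
\end{equation}

\begin{df}
For a stationary process $\omega$, the \emph{absolute regularity coefficient} $\beta(n)$ is the total variation distance between the law of $\big((\omega_t)_{t\leq0},(\omega_t)_{t\geq n}\big)$ and the product of its two marginals.
\end{df}

By induction, the joint law of $k$ blocks of $\omega$ at mutual distances at least $\ell$ is within $k\beta(\ell)$ of the product of their laws. The next lemma is a routine consequence of Young (1999); we include the deduction.

\begin{lema}\label{beta}
The itinerary satisfies $\beta(n)=O(n^{1-1/s})$.
\end{lema}

\begin{proof}
Put $b=1/s-1$. For $j\geq1$, let $u_j:I\to[a_j,a_{j-1}]$ be the corresponding inverse branch of $T^j$. Then
\[-\log u_j'=\sum_{i=1}^j\log T'\circ u_i,\qquad u_j'\leq 1/T'(a_1)<1.\]
As $T'$ increases from $1$ to $2+s$, the oscillation of the sum is less than $\log3$, so that $u_j'\leq3(a_{j-1}-a_j)$. On $[a_i,a_{i-1}]\subset[a_i,2a_i]$ the function $T''$ varies by a factor at most $2$. Hence $|(\log u_j')'|\leq6\int_0^1T''\leq12$. By the uniform contraction, $|(\log v')'|$ is bounded uniformly over all compositions $v$ of the maps $u_j$.

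The full branches $T^j$ on $[a_j,a_{j-1})$ thus define a tower whose return times have greatest common divisor $1$ and tail $a_n=O(n^{-b-1})$. For such a tower, Theorem 2 of Young (1999) gives the following: if $U$ has a positive Lipschitz density $g$ on $I$, then the law of $T^n(U)$ is within $O(n^{-b})$ of $\mu_s$ in total variation. By linearity and the uniform boundedness principle, the implied constant is at most a fixed multiple of the Lipschitz norm of $g$.

Let $U$ be uniform, with itinerary $\omega'$. Fix $k$ and let $\tau$ be the first $t\geq k$ with $\omega'_t=1$. Given $\omega'_0,\dots,\omega'_\tau$, the point $T^{\tau+1}(U)$ has a density proportional to $v'$, for a composition $v$ as above. So, on $\{\tau<k+n\}$, the conditional law of $T^{k+2n}(U)$ is within $Cn^{-b}$ of $\mu_s$. Consequently the law of $\big((\omega'_t)_{t\leq k},T^{k+2n}(U)\big)$ is within $Cn^{-b}+\P(T^k(U)<a_n)$ of the product of its first marginal with $\mu_s$. Let $k\to\infty$. Since the law of $T^k(U)$ tends to $\mu_s$ in total variation, the bound passes to the stationary process with any finite part of its past. This gives $\beta(2n)\leq Cn^{-b}+\mu_s([0,a_n))$, and \eqref{run} finishes the proof.
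\end{proof}

\section{Copulas and MP Processes: Continuous Observables}

From now on $d\geq2$ and $m=\lfloor d/2\rfloor$. We begin with the lower bound. For $N\geq d$, let
\[\Delta_{d,N}=\binom Nd^{-1}\sum_{A\subset\{0,\dots,N-1\},\ |A|=d}\|C_A-\Pi\|_\infty .\]

\begin{thm}\label{lower}
Let $1/(m+1)\leq s<1$. There is $c=c(s,d)>0$ such that, whenever $\p$ is continuous at $0$ and $X_0$ has a continuous distribution function,
\[\liminf_{N\to\infty}N^{1/s-1}\Delta_{d,N}\geq c.\]
In particular, the MP process is not $d$-wise independent.
\end{thm}

\begin{proof}
Put $b=1/s-1\leq m$. Replacing $\p$ by $F\circ\p$, we may assume that $\p$ takes values in $I$ and that $X_0$ is uniform. Let $p\in(0,1/2)$ and let $B$ be an interval of length $p$ which is a neighborhood of $\p(0)$ in $I$. Choose $k$ with $\p([0,a_k))\subset B$, and set $S_N=\sum_{t<N}(\one_B(X_t)-p)$. If $U_0<a_{N+k}$, then $S_N=N(1-p)$. By \eqref{run},
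\begin{equation}\label{low1}
\E S_N^{2m}\geq c_s(N/2)^{2m}(N+k)^{-b},
\end{equation}
where $c_s>0$ depends only on $s$.

Let $S_N^*$ be the same sum for independent uniform variables. Expand $S_N^{2m}$ as a sum over $2m$-tuples of times. If the entries of a tuple lie in a set $A$ with $d$ elements, the corresponding term is a function of $(X_t)_{t\in A}$ which is bounded by $1$ and constant on each of at most $3^d$ boxes. Its expectation therefore differs from the independent one by at most $6^d\|C_A-\Pi\|_\infty$. Choose the tuple uniformly and then $A$ uniformly among the sets containing its entries. By symmetry $A$ is uniformly distributed, so
\begin{equation}\label{low2}
\E S_N^{2m}\leq\E(S_N^*)^{2m}+6^dN^{2m}\Delta_{d,N}.
\end{equation}
We have $\E(S_N^*)^{2m}\sim(2m-1)!!\,(p(1-p)N)^m$. Multiplying \eqref{low1} and \eqref{low2} by $N^{b-2m}$ and using $b\leq m$, we obtain
\[6^d\liminf_{N\to\infty}N^b\Delta_{d,N}\geq4^{-m}c_s-(2m-1)!!\,p^m.\]
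Now let $p\to0$.
\end{proof}

Our main result says that there is no other obstruction.

\begin{thm}\label{main}
Let $0<s<1/(m+1)$. There is a continuous $\p:I\to I$ such that the MP process with parameter $s$ and observable $\p$ has uniform marginals and is $d$-wise independent.
\end{thm}

We shall obtain it from the following more general statement, which is proved in Section 5.

\begin{thm}\label{general}
Let $(\omega_t)_{t\in\Z}$ be a stationary $\{0,1\}$-valued process with $0<\P(\omega_0=1)<1$ and $\beta(n)=O(n^{-b})$ for some $b>m$. There is a continuous $g:I\to I$ such that the variables
\[g\Big(\sum_{i\geq0}2^{-i-1}\omega_{t+i}\Big),\qquad t\in\Z,\]
are uniform and $d$-wise independent.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{beta}, Theorem \ref{general} applies to the itinerary with $b=1/s-1>m$. Let $\pi(x)$ be the number whose binary digits are the itinerary of $x$, and let $\pi(1)=1$. For every $L$, the map $\pi$ sends consecutive nodes of $T^L$ into consecutive closed dyadic intervals of length $2^{-L}$. Hence $\pi$ is continuous, and we take $\p=g\circ\pi$.
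\end{proof}

\begin{cor}\label{order}
Let $s\in(0,1)$. Among MP processes with parameter $s$, continuous observable and continuous marginal, the largest order of independence is $2\lceil1/s\rceil-3$.
\end{cor}

\begin{proof}
Order $1$ is attained by the identity. For $d\geq2$, apply Theorems \ref{lower} and \ref{main} and note that $\lfloor d/2\rfloor<1/s-1$ is equivalent to $d\leq2\lceil1/s\rceil-3$.
\end{proof}

\begin{rmk}
Theorem \ref{general} is false for $b=m$: by Lemma \ref{beta} and Theorem \ref{lower}, the itinerary with $s=1/(m+1)$ is a counterexample.
\end{rmk}

\section{Cumulants and Their Realization}

In this section and the next, $\omega$ and $b$ are as in Theorem \ref{general}, and we fix $\gamma\in(m,b)$. The function $g$ will be a limit of step functions with $q=1,2,4,\dots$ values. We measure their distance from $d$-wise independence by a norm on cumulants. Constants $C$ may depend on $d,\gamma,b,q$ and the law of $\omega$, but on nothing else.

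\subsection*{A norm on cumulants}

Let $D_r$ be the set of $t=(t_1,\dots,t_r)\in\Z^r$ with distinct entries, and put $\diam t=\max_it_i-\min_it_i$. For $y:D_r\to\R$, let $\cN(y)$ be the infimum of the masses of the positive measures $\nu$ on $([-1,1]^\Z)^r$ such that
\begin{equation}\label{rep}
y(t)=\int x_1(t_1)\cdots x_r(t_r)\,\mathrm d\nu\qquad\text{for all }t\in D_r.
\end{equation}
This is a version of the tensor algebra norm of Varopoulos (1967). Signed measures give the same infimum, since a sign can be absorbed in $x_1$.

Directly from the definition, $\cN$ is homogeneous and countably subadditive, and
\[\sup_t|y(t)|\leq\cN(y)\leq\sum_t|y(t)|,\qquad\cN(yy')\leq\cN(y)\cN(y').\]
Regarding $y$ as a function of additional variables does not increase $\cN(y)$, and the indicator of a product set has $\cN\leq1$. For $J\subset\Z$ we write $\cN_J(y)=\cN(y\one_{J^r})$.

\begin{lema}\label{glue}
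If the sets $J_k\subset\Z$ are disjoint and $y_k$ vanishes outside $J_k^r$, then $\cN(\sum_ky_k)\leq\sup_k\cN(y_k)$.
\end{lema}

\begin{proof}
Let $M>\sup_k\cN(y_k)$. Adding mass at the origin in \eqref{rep}, write $y_k(t)=M\,\E\prod_ix_i^k(t_i)$ with random $x_i^k\in[-1,1]^\Z$. Independently for each $k$, choose signs $\epsilon_1^k,\dots,\epsilon_r^k$ uniformly subject to having product $1$. Put $x_i=\epsilon_i^kx_i^k$ on $J_k$, and $x_i=0$ elsewhere. A non-empty proper subproduct of these signs has mean zero. Hence $M\,\E\prod_ix_i(t_i)=\sum_ky_k(t)$.
\end{proof}

Partition $\Z$ into intervals of length $n$ with a uniformly chosen shift. The probability that all entries of $t$ fall in one interval is $\chi_n(t)=(1-\diam t/n)_+$, so Lemma \ref{glue} gives $\cN(\chi_n)\leq1$. The function $\theta_n=2\chi_{2n}-\chi_n$ equals $1$ for $\diam t\leq n$ and $0$ for $\diam t\geq2n$. Put
\[\psi_1=\theta_1,\qquad\psi_n=\theta_n-\theta_{n/2}\quad(n=2,4,8,\dots).\]
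The index of $\psi_n$ always runs over powers of two. We have $\sum_n\psi_n=1$ and $\cN(\psi_n)\leq6$. Moreover $\psi_n$ vanishes for $\diam t\geq2n$ and, if $n\geq2$, for $\diam t\leq n/2$. Define
\[\|y\|=\sum_nn^\gamma\cN(y\psi_n).\]
Then $\sup|y|\leq\cN(y)\leq\|y\|$, and for $M\geq1$,
\begin{equation}\label{band}
\|y\|\leq CM^\gamma\cN(y)\qquad\text{if $y$ vanishes for }\diam t\geq M.
\end{equation}

Suppose that $y$ is invariant under simultaneous translation of its variables. The piece
\begin{equation}\label{piece}
y_{n,k}=y\,\psi_n\one\{kn\leq\min_it_i<(k+1)n\},\qquad k\in\Z,
\end{equation}
vanishes unless all $t_i$ lie in $J_{n,k}=[kn,(k+3)n)$. The indicator in \eqref{piece} is a difference of two indicators of product sets, so $\cN(y_{n,k})\leq2\cN_{[0,3n)}(y\psi_n)$. Applying Lemma \ref{glue} to each class of $k$ modulo $3$, we get
\begin{equation}\label{local}
\cN(y\psi_n)\leq6\,\cN_{[0,3n)}(y\psi_n).
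\end{equation}

\begin{lema}\label{product}
Let $B_1,\dots,B_k$ be the edges of a connected hypergraph with vertex set $\{1,\dots,r\}$, and let $y(t)=\prod_{i=1}^ky_i(t_{B_i})$, where $t_B=(t_l)_{l\in B}$. Then $\|y\|\leq C_k\prod_i\|y_i\|$.
\end{lema}

\begin{proof}
Expand $y$ as the sum over $n_1,\dots,n_k$ of $\prod_i(y_i\psi_{n_i})(t_{B_i})$. By connectedness, $\diam t\leq\sum_i\diam t_{B_i}$, so this term vanishes for $\diam t\geq2k\max_in_i$. By \eqref{band}, its norm is at most $C_k\prod_in_i^\gamma\cN(y_i\psi_{n_i})$. Summing gives the result.
\end{proof}

For $q\geq1$, a \emph{family} is a collection $y=(y_\bj)$ of functions $y_\bj:D_r\to\R$, indexed by $1\leq r\leq d$ and $\bj\in\{1,\dots,q-1\}^r$, such that $y_\bj(t)$ is unchanged when $\bj$ and $t$ are permuted together. We extend $\cN$, $\cN_J$ and $\|\cdot\|$ to families by summing over $\bj$. Let $\cB_q$ be the space of translation invariant families with $\|y\|<\infty$; note that $\cB_1=\{0\}$. Absolutely convergent series converge in $\cB_q$, by countable subadditivity, so it is a Banach space. By \eqref{band}, $y\theta_M=\sum_{n\leq M}y\psi_n$ tends to $y$ in $\cB_q$ as $M\to\infty$ along powers of two.

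For a bounded process $Z_t=(Z_t^1,\dots,Z_t^{q-1})$, let $\mom(Z)$ and $\kappa(Z)$ be the families of moments and joint cumulants,
\[\mom(Z)_\bj(t)=\E\big(Z_{t_1}^{j_1}\cdots Z_{t_r}^{j_r}\big),\qquad\kappa(Z)_\bj(t)=\operatorname{cum}\big(Z_{t_1}^{j_1},\dots,Z_{t_r}^{j_r}\big).\]
Each is a polynomial without constant term in the other, by the usual formulas involving partitions of $\{1,\dots,r\}$. Only distinct times occur in these formulas. If $Z$ and $Z'$ are bounded by $1$, each of their moment functions has $\cN\leq1$. Telescoping the products gives
\begin{equation}\label{tv}
\cN_J\big(\kappa(Z)-\kappa(Z')\big)\leq C\cN_J\big(\mom(Z)-\mom(Z')\big)\leq C'd_J(Z,Z'),
\end{equation}
where $d_J$ is the total variation distance between the laws of the restrictions to $J$.

For a process $Y$ with values in $\{0,\dots,q-1\}$, put
\[\bar Y_t^j=\one\{Y_t\geq j\}-\frac{q-j}q,\qquad1\leq j\leq q-1.\]
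Then $\kappa(\bar Y)=0$ exactly when $Y$ is uniform and $d$-wise independent.

\begin{df}
A \emph{$q$-level code of length $L$} is a map $f:\{0,1\}^L\to\{0,\dots,q-1\}$, together with the process $Y_t=f(\omega_t,\dots,\omega_{t+L-1})$. It is \emph{gradual} if its values at lexicographically consecutive words differ by at most $1$.
\end{df}

A code may be regarded as having any greater length, and this preserves graduality. Inequalities between codes are meant to hold for all words.

\begin{lema}\label{tail}
Let $K$ be the least power of two with $K\geq8d$. For every $q$-level code $Y$ of length $L$,
\[\cN\big(\kappa(\bar Y)\psi_n\big)\leq Cn^{-b}\qquad\text{for }n\geq KL,\]
where $C$ depends neither on the code nor on $L$. In particular $\kappa(\bar Y)\in\cB_q$.
\end{lema}

\begin{proof}
Split $[0,3n)$ into $3K$ intervals of length $\ell=n/K\geq L$. By \eqref{local}, it suffices to bound $\cN(\kappa(\bar Y)_\bj\one_Q)$ for each product $Q=J_1\times\dots\times J_r$ of such intervals which contains a point $t$ with $\diam t>n/2\geq4d\ell$. The ordered entries of $t$ have a gap greater than $4\ell$. This gap splits the $J_i$ into two non-empty groups, on which $Y$ depends on blocks of $\omega$ at distance at least $\ell$. Hence, on $\bigcup_iJ_i$, the law of $Y$ is within $\beta(\ell)$ of a law under which the two groups are independent. The cumulants of the latter vanish on $Q$, and \eqref{tv} gives the bound $C\beta(\ell)$. The last assertion follows from $\gamma<b$.
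\end{proof}

\subsection*{Processes with prescribed cumulants}

The exponent $m$ enters the construction through the following result of Alon et al.\ (1986), obtained from BCH codes. For every finite set $V\neq\emptyset$, there are uniform and $(2m+1)$-wise independent signs $(\epsilon_v)_{v\in V}$ such that
\begin{equation}\label{bch}
\P(\epsilon_v=1\text{ for all }v)\geq\tfrac12(2|V|)^{-m}.
\end{equation}
Indeed, take $|V|<2^k\leq2|V|$. Any $2m+1$ of the vectors $(1,x,x^3,\dots,x^{2m-1})\in\mathbb F_2^{1+km}$, $x\in\mathbb F_{2^k}\setminus\{0\}$, are linearly independent, and one applies to them a uniformly chosen linear functional. Note that $d\leq2m+1$. The idea of cancelling unwanted moments by mixing in a further distribution appears in Alon et al.\ (2003).

\begin{lema}\label{finite}
There is $C_0=C_0(d,q)$ with the following property. Let $J$ be a set of $n$ integers and let $y$ be a family which vanishes unless all times lie in $J$. If
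\[\alpha:=\big(C_0n^m\cN(y)\big)^{1/d}\leq1,\]
then $y=\kappa(Z)$ for a process $Z$ which is bounded by $\alpha$ and vanishes outside $J$.
\end{lema}

\begin{proof}
Assume $y\neq0$ and $C_0\geq1$. After multiplying the functions of $r$ variables by $\alpha^{-r}$, it suffices to find a process bounded by $1$ when $\cN(y)\leq1/(C_0n^m)$.

Let $y^*$ be the family of moments that corresponds formally to the cumulants $y$. As $\cN(y)\leq1$, we have $\cN(y^*)\leq C\cN(y)$. Put $V=J\times\{1,\dots,q-1\}$. Call $S\subset V$ admissible if $1\leq|S|\leq d$ and its elements have distinct times. By symmetry, $y^*$ assigns a number $y_S^*$ to each admissible $S$. Writing $x^S=\prod_{v\in S}x(v)$, we need a probability on $[-1,1]^V$ under which $x^S$ has mean $y_S^*$ for all admissible $S$.

We first find a signed measure. Fix $r$. Adding the representations \eqref{rep} for the various $\bj$, we obtain a measure of mass at most $C\cN(y)$ on $([-1,1]^V)^r$ which integrates $\prod_ix_i(v_i)$ to $y_S^*$, for each ordering $v_1,\dots,v_r$ of each admissible $S$ of size $r$. With independent uniform signs $e_l$ and $x_e=r^{-1}\sum_le_lx_l$, polarization gives
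\[\sum_{\sigma}\prod_{i=1}^rx_i(v_{\sigma(i)})=r^r\,\E\big(e_1\cdots e_r\,x_e^S\big),\]
the sum being over permutations. So there is a signed measure $\nu_r$ on $[-1,1]^V$, of total variation at most $C\cN(y)$, with $\int x^S\mathrm d\nu_r=y_S^*$ for admissible $S$ of size $r$. By the invertibility of the Vandermonde matrix, there is a fixed signed measure $\lambda_r$ on $[-1,1]$ with $\int u^k\mathrm d\lambda_r=\one\{k=r\}$ for $0\leq k\leq d$. Let $\nu$ be the sum over $r$ of the images of $\lambda_r\otimes\nu_r$ under $(u,x)\mapsto ux$. Then $\int x^S\mathrm d\nu=y_S^*$ for all admissible $S$, and $\nu=\nu^+-\nu^-$ has total variation at most $C\cN(y)$.

Next we remove the negative part. Let $p$ be the probability in \eqref{bch}, and let $\varsigma$ be $p^{-1}$ times the law of $\epsilon$ with the atom at $(1,\dots,1)$ deleted. Its mass is at most $1/p\leq Cn^m$. Since $\E\epsilon^S=0$, we have $\int\epsilon^S\mathrm d\varsigma=-1$ for $1\leq|S|\leq d$. Add to $\nu^+$ the image of $\varsigma\otimes\nu^-$ under coordinatewise multiplication. The result is a positive measure with the required moments and mass at most $Cn^m\cN(y)\leq C/C_0$. Take $C_0\geq C$ and place the missing mass at the origin.
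\end{proof}

\begin{df}
A \emph{source} is a sequence $(\xi_u)_{u\in\Z}$ of independent and identically distributed elements of a standard Borel space, with a distinguished Borel set of probability $\rho>0$. A time $u$ is \emph{marked} if $\xi_u$ lies in that set, and $\tau(t)$ is the first marked time $u\geq t$. A \emph{noise} is a process $Z_t=G(\xi_t,\dots,\xi_{\tau(t)})$, where $\xi$ is a source and $G$ is a measurable map from finite sequences to $[-1,1]^{q-1}$.
\end{df}

\begin{prop}\label{noise}
There is $\eps_q>0$ such that every $z\in\cB_q$ with $\|z\|<\eps_q$ is a limit in $\cB_q$ of cumulant families of noises.
\end{prop}

\begin{proof}
The pieces \eqref{piece} satisfy $\cN(z_{n,k})\leq2n^{-\gamma}\|z\|$. For small $\eps_q$, Lemma \ref{finite} provides independent processes $Z^{n,k}$, vanishing outside $J_{n,k}$, with cumulants $z_{n,k}$ and
\[|Z^{n,k}|\leq C\big(n^{m-\gamma}\|z\|\big)^{1/d}.\]
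For a power of two $M$, let $\zeta=\sum_{n\leq M}\sum_kZ^{n,k}$. For each $n$, a given time belongs to three of the $J_{n,k}$. Since $\gamma>m$, we can choose $\eps_q$, independently of $M$, so that $\zeta$ is bounded by $1$. Cumulants of independent processes add, so $\kappa(\zeta)=z\theta_M$, which tends to $z$. It remains to approximate $\kappa(\zeta)$ for a fixed $M$.

The process $\zeta$ need not be stationary, but $\mom(\zeta)$ is translation invariant and factors across every gap of length at least $2M$. Let $\xi_u$ consist of a mark, present with probability $\rho$, and an independent copy $\zeta^{(u)}$ of the whole process $\zeta$. Define the noise
\[Z_t=\zeta^{(\tau(t))}_{t-\tau(t)}.\]
Let $t_1<\dots<t_r$. Cut this tuple between $t_i$ and $t_{i+1}$ whenever $[t_i,t_{i+1})$ contains a marked time. The cuts are independent, and given the marks, a moment of $Z$ at $t$ is the product of the moments of $\zeta$ at the resulting pieces. Therefore $\mom(Z)\to\mom(\zeta)$ pointwise as $\rho\to0$.

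If $t_{i+1}-t_i\geq2M$, the product is the same whether or not that gap is cut. Hence $\mom(Z)$ also factors across such gaps, and $\kappa(Z)$ vanishes for $\diam t\geq2dM$. Translation invariant families with this property form a finite-dimensional subspace of $\cB_q$. So $\kappa(Z)\to\kappa(\zeta)$ in norm.
\end{proof}

\section{Approximations to the Product Copula}

We now pass from a $q$-level code with small cumulants to a nearby $2q$-level code with arbitrarily small cumulants. We do it first with the help of a source independent of $\omega$, and then replace the source by a function of $\omega$.

\subsection*{Approximation with an external source}

\begin{prop}\label{correct}
For every $q\geq1$ there is $\delta_q>0$ with the following property. Let $Y$ be a $q$-level code with $\|\kappa(\bar Y)\|<\delta_q$, and let $\eta>0$. Then there are a source $\xi$ independent of $\omega$ and a measurable map $G$ with values in $\{0,\dots,2q-1\}$ such that the process
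\begin{equation}\label{form}
V_t=G(Y_t,\xi_t,\dots,\xi_{\tau(t)})
\end{equation}
satisfies $\|\kappa(\bar V)\|<\eta$, and $-2\leq G(i,\dots)-2i\leq3$ for all arguments.
\end{prop}

\begin{proof}
For $q=1$, let the $V_t$ be independent fair bits. Suppose $q\geq2$, and let $Z$ be any noise whose source is independent of $\omega$. Given $Y$ and $Z$, define $Y'_t$ independently for different $t$ as follows. If $Y_t=i$, move to $i+1$ with probability $1/4$, provided $i<q-1$; move to $i-1$ with probability $(1-Z_t^i)/4$, provided $i>0$; otherwise stay at $i$. For $1\leq j\leq q-1$,
\begin{equation}\label{kernel}
\E\big(\bar Y_t'^{\,j}\,\big|\,Y,Z\big)=A_t^j+\frac1{4q}Z_t^j+B_t^jZ_t^j,
\end{equation}
where
\[A_t^j=\bar Y_t^j+\tfrac14\big(\one\{Y_t=j-1\}-\one\{Y_t=j\}\big),\qquad B_t^j=\tfrac14\big(\one\{Y_t=j\}-1/q\big).\]
These functions of $Y_t$ have mean zero under the uniform law. They are thus fixed linear combinations of $\bar Y_t^1,\dots,\bar Y_t^{q-1}$.

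By conditional independence, the moments of $\bar Y'$ at distinct times, and hence its cumulants, are those of the right side of \eqref{kernel}. Expand a cumulant of order $r$ by multilinearity, so that each of its $r$ arguments is a coordinate of $\bar Y$, a coordinate of $Z$, or a product of one of each. We apply the formula of Leonov and Shiryaev (1959). It states that a cumulant of products is the sum, over the partitions of the set of factors whose blocks connect all the products, of the product of the cumulants of the blocks. A block containing factors from both $\bar Y$ and $Z$ contributes zero, by independence. If all factors are of one kind, only the partition with one block is connected. We obtain $\kappa(\bar Y')=\Phi(\kappa(\bar Y),\kappa(Z))$, where
\[\Phi(y,z)=\Lambda_0y+\Lambda z+Q(y,z)\]
depends only on $d$ and $q$. Here $\Lambda_0$ is bounded and linear, and $\Lambda$ multiplies the functions of $r$ variables by $(4q)^{-r}$. Each component of $Q$ is a finite linear combination of products as in Lemma \ref{product}, each with at least one factor from $y$ and one from $z$. The formula respects permutations and translations.

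By Lemma \ref{product}, $\Phi:\cB_q\times\cB_q\to\cB_q$ is a continuous polynomial. Moreover $\Phi(0,0)=0$, and $\partial_z\Phi(0,0)=\Lambda$ is invertible. The implicit function theorem gives $\delta_q>0$ such that, whenever $\|y\|<\delta_q$, the equation $\Phi(y,z)=0$ has a solution with $\|z\|<\eps_q$. Take $y=\kappa(\bar Y)$. By Proposition \ref{noise} and the continuity of $\Phi$, we can choose $Z$ so that $\|\kappa(\bar Y')\|$ is as small as we wish.

Finally, put $V_t=2Y_t'+e_t$, with new independent fair bits $e_t$. Each $\E(\bar V_t^j\mid Y')$ is a function of $Y_t'$ with mean zero under the uniform law. As before, it follows that $\kappa(\bar V)$ is the image of $\kappa(\bar Y')$ under a fixed bounded linear map $\cB_q\to\cB_{2q}$. Including in $\xi_t$ the bit $e_t$ and a uniform variable which decides the move at time $t$ gives the form \eqref{form}.
\end{proof}

\subsection*{Removing the source}

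We shall replace $\xi_t$ by a function of the word $w_t=(\omega_t,\dots,\omega_{t+L-1})$, for large $L$. This imitates independence as long as the words encountered are distinct and individually unlikely. It fails, for example, during a long run of zeros. The next lemma bounds the probability of failure.

\begin{lema}\label{words}
Put $K'=12K+2$ and $\alpha=2(d+1+b)$. Call $w\in\{0,1\}^L$ exceptional if $\P(w_0=w)>L^{-\alpha}$ or if $w$ is the word $1^L$ consisting of ones. Let $\Gamma_L$ be the event that the words $w_t$, $0\leq t<K'L$, are distinct and not exceptional. Then $\P(\Gamma_L^c)=o(L^{-\gamma})$.
\end{lema}

\begin{proof}
Let $p_i=\P(\omega_0=i)$. We have $\P(\omega_0=\omega_n)\to p_0^2+p_1^2<1$. None of these probabilities with $n\geq1$ equals $1$, since the same would then hold for all multiples of $n$. So some $\vartheta<1$ bounds all of them, as well as $p_0$, $p_1$ and $p_0^2+p_1^2$.

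Put $k=\lceil\log^2L\rceil$ and $\ell=\lfloor L/(3k)\rfloor$, and divide $\Z$ into consecutive blocks of length $\ell$. For $i\in\{0,1,2\}$, delete the blocks whose index is $i$ modulo $3$. There remain segments of length $2\ell$ separated by gaps of length $\ell$, and at most $Ck$ of them meet $[0,(K'+1)L)$. On these segments, the law of $\omega$ is within $Ck\beta(\ell)$ of the law $\P_i$ under which the segments are independent.

Given $0\leq t<t'<K'L$, choose $i$ so that neither time is deleted. The equality $w_t=w_{t'}$ implies
\[\omega_{t+3\ell h}=\omega_{t'+3\ell h},\qquad0\leq h<k,\]
and these conditions involve only retained times. Each has $\P_i$-probability at most $\vartheta$, and at least $k/2$ of them involve disjoint sets of segments. Indeed, all of them do if $t$ and $t'$ lie in the same segment; if their segments are $j\geq1$ places apart, keep the $h$ for which $\lfloor h/j\rfloor$ is even. So they hold together with $\P_i$-probability at most $\vartheta^{k/2}$.

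Similarly, for a fixed word $w$ and an $i$ for which $t$ is retained, the equality $w_t=w$ prescribes the $k$ symbols $\omega_{t+3\ell h}$. This has $\P_i$-probability at most $\vartheta^k$. There are at most $L^\alpha+1$ exceptional words. For each $i$, take the union of the events assigned to $i$, and only then compare $\P$ with $\P_i$. This gives
\[\P(\Gamma_L^c)\leq Ck\beta(\ell)+CL^{\alpha+2}\vartheta^{k/2}=O\big(L^{-b}\log^{2b+2}L\big).\qedhere\]
\end{proof}

\begin{prop}\label{remove}
Let $Y$ be a gradual $q$-level code and let $V$ be a process given by Proposition \ref{correct}. Then there are gradual $2q$-level codes $Y^L$ such that $|Y^L-2Y|\leq10$ and $\kappa(\bar Y^L)\to\kappa(\bar V)$ in $\cB_{2q}$ as $L\to\infty$.
\end{prop}

\begin{proof}
Let $L\geq3$ exceed the length of $Y$. Put $V_t^L=V_t$ if $\tau(t)<t+L$, and $V_t^L=2Y_t$ otherwise. Then $V_t^L=G_L(Y_t,\xi_t,\dots,\xi_{t+L-1})$ for a map with $-2\leq G_L(i,\dots)-2i\leq3$, and
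\begin{equation}\label{trunc}
\P(V_t^L\neq V_t)\leq(1-\rho)^L.
\end{equation}
Let $H(w)$, $w\in\{0,1\}^L$, be independent copies of $\xi_0$, independent of $\omega$. For each value of the table $H$, the expression
\begin{equation}\label{hash}
G_L\big(Y_t,H(w_t),\dots,H(w_{t+L-1})\big)
\end{equation}
is a code $f$ of length $2L$. Since $Y$ is gradual, the values of $f$ at consecutive words differ by at most $7$.

We make this code gradual. Write a word of length $3L+3$ as $wuv$, with $w,u,v$ of lengths $2L,L,3$. Give it the value $f(w)$, unless $u=1^L$ and $w$ has a successor $w^+$. In that case, let the eight values indexed by $v$ go monotonically from $f(w)$ to $f(w^+)$ in steps of at most $1$. The word after $w1^L111$ is $w^+0^L000$, so the resulting code $Y^L$ is gradual. Its length is at most $4L$, it satisfies $|Y^L-2Y|\leq10$, and $Y_t^L$ equals \eqref{hash} unless $w_{t+2L}=1^L$.

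Next we choose $H$. Let $J=[0,12KL)$. Fix $\bj$ and $t\in D_r\cap J^r$, and write $\Psi(W)=\prod_i\bar W_{t_i}^{j_i}$ for a process $W$ with $2q$ levels. Set
\[R_\bj(t)=\E\big(\Psi(Y^L)\one_{\Gamma_L}\,\big|\,H\big)-\E\big(\Psi(V^L)\one_{\Gamma_L}\big).\]
For fixed $\omega\in\Gamma_L$, the code $Y^L$ agrees with \eqref{hash} on $J$, and the $H(w_u)$, $0\leq u<K'L$, are independent copies of $\xi_0$. Hence $\E R_\bj(t)=0$.

To bound the variance, let $\omega'$ be an independent copy of $\omega$. The variance is the integral, over pairs $\omega,\omega'\in\Gamma_L$, of the covariance in $H$ of the two values of $\Psi(Y^L)$. This covariance is at most $1$, and it vanishes unless $w_u=w'_{u'}$ for some $0\leq u,u'<K'L$. Since the words involved are not exceptional,
\[\E R_\bj(t)^2\leq(K'L)^2L^{-\alpha}.\]
There are at most $CL^d$ pairs $(\bj,t)$. So we can fix a table $H$ for which
\[\sum_{\bj,t}|R_\bj(t)|\leq CL^{d+1-\alpha/2}=CL^{-b}.\]

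As a function of $t$, the contribution of $\Gamma_L^c$ to a moment of $\bar Y^L$ or $\bar V^L$ has the form \eqref{rep} with mass $\P(\Gamma_L^c)$. Together with \eqref{tv}, \eqref{trunc} and Lemma \ref{words}, this yields
\[\cN_J\big(\mom(\bar Y^L)-\mom(\bar V)\big)\leq C\big(L^{-b}+\P(\Gamma_L^c)+L(1-\rho)^L\big)=o(L^{-\gamma}).\]
By \eqref{tv}, the family $y=\kappa(\bar Y^L)-\kappa(\bar V)$ also satisfies $\cN_J(y)=o(L^{-\gamma})$. We use \eqref{local} for $n<4KL$ and Lemma \ref{tail} for $n\geq4KL$, and obtain
\[\|y\|\leq CL^\gamma\cN_J(y)+C\sum_{n\geq4KL}n^{\gamma-b}+\sum_{n\geq4KL}n^\gamma\cN\big(\kappa(\bar V)\psi_n\big),\]
the sums being over powers of two. All three terms tend to zero, the last one because $\kappa(\bar V)\in\cB_{2q}$.
\end{proof}

\subsection*{Passing to the limit}

\begin{proof}[Proof of Theorem \ref{general}]
Start with the $1$-level code $Y^{(0)}=0$. Applying Propositions \ref{correct} and \ref{remove} in turn, we obtain gradual $2^k$-level codes $Y^{(k)}$, given by maps $f_k$, such that
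\[\|\kappa(\bar Y^{(k)})\|<\min\{\delta_{2^k},2^{-k}\},\qquad|Y^{(k+1)}-2Y^{(k)}|\leq10.\]
Let $g_k:I\to I$ equal $2^{-k}f_k(w)$ on the half-open dyadic interval with digits $w$, the last interval being closed. Then $|g_{k+1}-g_k|\leq5\cdot2^{-k}$, so $g_k$ converges uniformly to a function $g$. By graduality the jumps of $g_k$ are at most $2^{-k}$. Hence $g$ is continuous, and
\[2^{-k}Y_t^{(k)}\longrightarrow g\Big(\sum_{i\geq0}2^{-i-1}\omega_{t+i}\Big).\]
Let $t_1,\dots,t_d$ be distinct and let $u_1,\dots,u_d\in(0,1)$ be dyadic rationals. For large $k$, the variables $\one\{2^{-k}Y_{t_i}^{(k)}\geq u_i\}-u_i$ are coordinates of $\bar Y^{(k)}$. The joint cumulant of any non-empty subset of them is at most $2^{-k}$ in absolute value. Therefore
\[\P\big(2^{-k}Y_{t_i}^{(k)}\geq u_i,\ 1\leq i\leq d\big)\longrightarrow\prod_{i=1}^d(1-u_i),\]
and the limit vector is uniform on $I^d$.
\end{proof}

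\section{Application}

Lopes and Pumi (2011) recover $s$ from the lag one copula, taking $\p$ to be the identity. Olbermann et al.\ (2007) use the spectral density and other second order quantities, taking $\p$ to be the indicator of an interval. We now ask which copulas determine $s$ when $\p$ is only known to be continuous.

\begin{cor}\label{nonid}
For every $d\geq2$ there are continuous observables $\p_s$, $0<s<1/(\lfloor d/2\rfloor+1)$, whose MP processes have uniform marginals and share all their distributions of dimension at most $d$. In particular, for each $s<1/2$ there is a continuous observable for which every bidimensional copula is $\Pi$ and the spectral density is a positive constant.
\end{cor}

\begin{proof}
Take the observables of Theorem \ref{main}.
\end{proof}

The information about $s$ is nevertheless present in the copulas of large dimension. Write $V_N(B)$ for the mass that the copula of $(X_0,\dots,X_{N-1})$ gives to the cube $B^N$.

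\begin{prop}\label{ident}
Let $s\in(0,1)$, let $\p$ be continuous and suppose that $X_0$ has a continuous distribution function. Then
\[\frac1s=1-\lim_{N\to\infty}\frac{\log\big(V_N([0,2/3])+V_N([1/3,1])\big)}{\log N}.\]
\end{prop}

\begin{proof}
As in Theorem \ref{lower}, we may assume that $\p$ takes values in $I$ and that $X_0$ is uniform. One of the two intervals is a neighborhood of $\p(0)$ in $I$. By \eqref{run}, the sum of the two masses is at least a positive multiple of $N^{1-1/s}$.

Conversely, let $B$ be either interval. The open set $\{\p\notin B\}$ has positive measure, so it contains a point whose itinerary has infinitely many ones. The nodes around this point shrink to it, because the maps $u_j$ in Lemma \ref{beta} are uniform contractions. Hence $\{\p\notin B\}$ contains a node $I_w$. Put $k=\lceil\log^2N\rceil$ and $\ell=\lfloor N/k\rfloor$. If $X_t\in B$ for all $t<N$, the word $w$ starts at none of the times $0,\ell,\dots,(k-1)\ell$. By Lemma \ref{beta},
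\[V_N(B)\leq\big(1-\mu_s(I_w)\big)^k+k\beta(\ell-|w|)\leq N^{1-1/s+o(1)}.\qedhere\]
\end{proof}

\section{Conclusions}

For monotone observables, an MP process shows its deterministic origin in every bidimensional copula. We have found that, for continuous observables with continuous marginal, the first dimension in which some dependence must appear is $2\lceil1/s\rceil-2$. Below it, all copulas can equal the product copula at once. From it on, their average distance from the product copula over $N$ consecutive times is at least of order $N^{1-1/s}$. In this class of observables, the parameter $s$ is determined by the copulas of all dimensions, but no bound on the dimension serves for all $s$.

The construction uses only the rate of absolute regularity of the itinerary, and the required exponent is optimal. It involves random choices, and we have not estimated the modulus of continuity of the observable it produces. We also leave open whether the $d$-dimensional copulas determine $s$ within the range $s\geq1/(\lfloor d/2\rfloor+1)$.

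\subsubsection*{References}
\small
\begin{description}
\item[] Alon, N., Babai, L. and Itai, A. (1986). ``A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem''. {\slshape Journal of Algorithms}, \textbf{7}, 567-583.
\item[] Alon, N., Goldreich, O. and Mansour, Y. (2003). ``Almost $k$-wise Independence versus $k$-wise Independence''. {\slshape Information Processing Letters}, \textbf{88}, 107-110.
\item[] Alpern, S. and Prasad, V.S. (1989). ``Coding a Stationary Process to One with Prescribed Marginals''. {\slshape Annals of Probability}, \textbf{17}, 1658-1663.
\item[] Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). ``On $K$-wise Independent Distributions and Boolean Functions''. arXiv:1201.3261.
\item[] Bradley, R.C. (1989). ``A Stationary, Pairwise Independent, Absolutely Regular Sequence for which the Central Limit Theorem Fails''. {\slshape Probability Theory and Related Fields}, \textbf{81}, 1-10.
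\item[] Bradley, R.C. (2009). ``A Strictly Stationary, `Causal,' 5-tuplewise Independent Counterexample to the Central Limit Theorem''. arXiv:0911.2905.
\item[] Bradley, R.C. and Pruss, A.R. (2009). ``A Strictly Stationary, $N$-tuplewise Independent Counterexample to the Central Limit Theorem''. {\slshape Stochastic Processes and their Applications}, \textbf{119}, 3300-3318.
\item[] Flaminio, L. (1993). ``Mixing $k$-fold Independent Processes of Zero Entropy''. {\slshape Proceedings of the American Mathematical Society}, \textbf{118}, 1263-1269.
\item[] Gou\"ezel, S. (2004). ``Sharp Polynomial Estimates for the Decay of Correlations''. {\slshape Israel Journal of Mathematics}, \textbf{139}, 29-65.
\item[] Hu, H. (2004). ``Decay of Correlations for Piecewise Smooth Maps with Indifferent Fixed Points''. {\slshape Ergodic Theory and Dynamical Systems}, \textbf{24}, 495-524.
\item[] Janson, S. (1988). ``Some Pairwise Independent Sequences for which the Central Limit Theorem Fails''. {\slshape Stochastics}, \textbf{23}, 439-448.
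\item[] Kieffer, J.C. (1980). ``On Coding a Stationary Process to Achieve a Given Marginal Distribution''. {\slshape Annals of Probability}, \textbf{8}, 131-141.
\item[] Leonov, V.P. and Shiryaev, A.N. (1959). ``On a Method of Calculation of Semi-Invariants''. {\slshape Theory of Probability and its Applications}, \textbf{4}, 319-329.
\item[] Lopes, S.R.C. and Pumi, G. (2011). ``Copulas Related to Manneville-Pomeau Processes''. arXiv:1109.2628.
\item[] Olbermann, B.P., Lopes, S.R.C. and Lopes, A.O. (2007). ``Parameter Estimation in Manneville-Pomeau Processes''. arXiv:0707.1600.
\item[] Peled, R., Yadin, A. and Yehudayoff, A. (2011). ``The Maximal Probability that $k$-wise Independent Bits are All 1''. {\slshape Random Structures and Algorithms}, \textbf{38}, 502-525.
\item[] Sarig, O. (2002). ``Subexponential Decay of Correlations''. {\slshape Inventiones Mathematicae}, \textbf{150}, 629-653.
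\item[] Sinai, Ya.G. (1964). ``On a Weak Isomorphism of Transformations with Invariant Measure''. {\slshape Matematicheskii Sbornik}, \textbf{63}, 23-42.
\item[] Thaler, M. (1980). ``Estimates of the Invariant Densities of Endomorphisms with Indifferent Fixed Points''. {\slshape Israel Journal of Mathematics}, \textbf{37}, 303-314.
\item[] Varopoulos, N.Th. (1967). ``Tensor Algebras and Harmonic Analysis''. {\slshape Acta Mathematica}, \textbf{119}, 51-112.
\item[] Young, L.-S. (1999). ``Recurrence Times and Rates of Mixing''. {\slshape Israel Journal of Mathematics}, \textbf{110}, 153-188.
\end{description}
\end{document}
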